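# $C^{1,1}$ functions and inexact function values

Claude

*Autonomous unpublished manuscript*

**Abstract**

Functions with a Lipschitz gradient can be recognized from their second differences. In this work we determine how much of this characterization survives when the function values are inexact. Let $f$ be defined on a Hilbert space of any dimension, be bounded near one point, and satisfy $|f(x+h)-2f(x)+f(x-h)|\le M\|h\|^2+\varepsilon$ for all $x,h$. We prove that $f$ is uniformly within $3\varepsilon$ of a function with $2M$-Lipschitz gradient. If the Lipschitz constant must be at most $(1+\eta)M$, $0\le\eta\le1$, the worst-case distance in dimension $n$ is $(\frac12\log_2\min\{n,1/\eta\}+O(1))\varepsilon$. A Banach space has a stability property of this kind if and only if it has an equivalent 2-uniformly smooth norm.

For differences of a fixed order $m\ge3$ on Euclidean $\mathbb R^n$, with the smoothness constant enlarged by a fixed factor greater than 1, the worst-case distance has order $n^{m/2}\varepsilon$. Finally, Brudnyi and Kalton conjectured that the Whitney constants of order $m\ge3$ of the $\ell_p^n$ balls, $1\le p<\infty$, grow logarithmically in $n$. We disprove this in all the cases they left open. For $2\le p<\infty$ our lower bound matches their upper bound up to logarithmic factors.

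**Keywords:** Divided differences, $C^{1,1}$ functions, inexact values, $K$-functional, uniformly smooth norms, Whitney constants

## 1 Introduction

Functions of class $C^{1,1}$ occur throughout optimization, for instance as penalty functions and augmented Lagrangians [11]. La Torre and Rocca [17, Theorem 2.1] characterized them on $\mathbb R^n$, among locally bounded functions, by the boundedness of second directional divided differences. They stressed that this criterion suits algorithms because it uses function values alone.

Computed values contain errors, however, and an arbitrarily small error can make the divided differences unbounded. What one can expect from such values is an inequality
$$|f(x+h)-2f(x)+f(x-h)|\le M\|h\|^2+\varepsilon. \tag{1}$$
We ask whether (1) forces $f$ to be close to a $C^{1,1}$ function, and how the answer depends on the number of variables.

With constants depending on the dimension, the answer is positive for differences of every order. This is the equivalence between moduli of smoothness and $K$-functionals of Johnen and Scherer [13]. Like [17], it relies on averaging, and we shall see that every linear method loses a factor of order $n$ in (1). The nonlinear regularization of Lasry and Lions [16] does not depend on the dimension, but its usual error bound involves first differences, which (1) does not control. For the one-sided problem of approximate convexity, a loss of order $\log n$ is known to be unavoidable ([4], [5], [9]). Nemirovskii and Semenov [18] found obstructions to smoothing beyond $C^{1,1}$ in Hilbert space.

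The closest earlier work is that of Brudnyi and Kalton [3]. They studied the Whitney constants $w_m$, which correspond to the case $M=0$ on a convex body. They proved that $w_2$ is bounded on Euclidean balls, and conjectured that $w_m(B_p^n)$ has order $\log n$ for $m\ge3$ and $1\le p<\infty$. Here $B_p^n$ is the unit ball of $\ell_p^n$.

In Section 2 we find the optimal error for (1) in Hilbert spaces, up to an absolute multiple of $\varepsilon$, and we characterize the Banach spaces in which (1) is stable. In Section 3 we find the order of the optimal error for higher differences. It follows that stability in infinite dimensions stops at $C^{1,1}$. In Section 4 we disprove the conjecture. The rest of this section collects the tools.

### 1.1 Differences and smooth norms

Throughout, $X$ is a real Banach space, and $\mathbb R^n$ carries the Euclidean norm $|\cdot|$. For $f:X\to\mathbb R$ we put
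$$\delta_mf(x;h)=\sum_{j=0}^m(-1)^{m-j}\binom mjf(x+jh),\qquad [f]_m=\sup_{x,\ h\ne0}\frac{|\delta_mf(x;h)|}{\|h\|^m},$$
and $\Delta_2f(x;h)=f(x+h)-2f(x)+f(x-h)$. The exact characterization has the following well known global form.

**Lemma 1.1.** *Let $g:X\to\mathbb R$ be bounded on bounded sets, with $[g]_2\le M$. Then $g$ is differentiable and*
$$|g(x+h)-g(x)-g'(x)h|\le\tfrac M2\|h\|^2. \tag{2}$$
*The derivative is $2M$-Lipschitz, and $M$-Lipschitz if $X$ is a Hilbert space.*

*Proof.* On each finite-dimensional subspace $g$ is of class $C^{1,1}$, by [17, Theorem 2.1]. Hence its directional derivative is linear in the direction. Integration along lines gives (2), which also shows that $g'(x)$ is bounded. On such a subspace, polarization gives
$$|D^2g(x)[h,k]|\le\tfrac M4\left(\|h+k\|^2+\|h-k\|^2\right)$$
almost everywhere. The Lipschitz bounds follow. □

**Definition 1.1.** *A norm is 2-uniformly smooth, with constant $\kappa\ge1$, if for all $x,h$*
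$$\|x+h\|^2+\|x-h\|^2\le2\|x\|^2+2\kappa\|h\|^2.$$

Hilbert norms have $\kappa=1$. Such a constant exists if and only if $\|x+h\|+\|x-h\|\le2+O(\|h\|^2)$ as $h\to0$, uniformly for $\|x\|=1$ (see [2]).

In this subsection and in Section 2, all random vectors take finitely many values. Applying (2) to $g=\|\cdot\|^2$ and taking conditional expectations, we obtain
$$\mathbb E\Big\|\sum_i d_i\Big\|^2\le\kappa\sum_i\mathbb E\|d_i\|^2 \tag{3}$$
for every finite sequence $(d_i)$ of martingale differences, the first of which has mean zero.

### 1.2 Insertion of a $C^{1,1}$ function

The next statement is Ilmanen's lemma [12]; see [15] for normed spaces. We include a proof because we shall use its argument again.

**Lemma 1.2.** *Let $u\le v$ be real functions on $X$ such that $\Delta_2u(x;h)\ge-M\|h\|^2$ and $\Delta_2v(x;h)\le M\|h\|^2$ for all $x,h$. Then there is $g$ with $u\le g\le v$ and $[g]_2\le M$.*

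*Proof.* Let $\mathcal C$ be the family of functions $w\le v$ with $\Delta_2w(x;h)\ge-M\|h\|^2$ for all $x,h$. Its pointwise supremum $g$ belongs to $\mathcal C$, and $g\ge u$. For fixed $h$, the function
$$x\mapsto\tfrac12\left(g(x+h)+g(x-h)-M\|h\|^2\right)$$
satisfies the same lower bound on second differences. By the hypothesis on $v$, it lies below $v$. It therefore belongs to $\mathcal C$ and lies below $g$. This means that $\Delta_2g(x;h)\le M\|h\|^2$. □

### 1.3 Systems of sign vectors

The examples of Sections 3 and 4 use a standard estimate for random signs.

**Lemma 1.3.** *Let $N\ge2$ and $L=4\sqrt{\log(44N)}$. There are $\sigma_1,\dots,\sigma_N\in\{-1,1\}^n$ with the following properties.*

*(i) $|\langle\sigma_i,\sigma_j\rangle|\le L\sqrt n$ for $i\ne j$.*

*(ii) If $|x|\le1$ and $a_1\ge\dots\ge a_N$ are the numbers $|\langle\sigma_j,x\rangle|$ in decreasing order, then*
$$a_s\le\sqrt{2n/s}+2\sqrt{\log(44N/s)}.$$
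*In particular, $a_s>L$ implies $a_s\le\sqrt{8n/s}$ and $s\le8n/L^2\le n$.*

*Proof.* Choose all entries independently and uniformly. By Hoeffding's inequality, (i) fails with probability at most $N^2e^{-L^2/2}<1/2$.

Fix $s$ indices and $s$ signs, and let $w=s^{-1/2}\sum\pm\sigma_j$. The coordinates of $w$ are independent and satisfy $\mathbb Ee^{tw_i}\le e^{t^2/2}$, whence $\mathbb Ee^{w_i^2/4}\le\sqrt2$. Thus
$$\mathbb P\left(|w|^2>2n+4s\log(44N/s)\right)\le(44N/s)^{-s}.$$
There are at most $(2eN/s)^s$ choices of indices and signs, so the union of these events has probability at most $\sum_{s\ge1}8^{-s}=1/7$. Outside this union (ii) holds, because $sa_s\le\sqrt s\,|w|$ for a suitable choice. □

## 2 The main results

**Definition 2.1.** *Let $M,\varepsilon>0$. A function $f:X\to\mathbb R$ is $(M,\varepsilon)$-smooth of order $m$ if*
$$|\delta_mf(x;h)|\le M\|h\|^m+\varepsilon\qquad\text{for all }x,h\in X.$$

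**Definition 2.2.** *For $\Lambda\ge1$, let $A_m(X,\Lambda)\in[0,\infty]$ be the infimum of the numbers $A$ with the following property. For all $M,\varepsilon>0$ and every continuous $f$ which is $(M,\varepsilon)$-smooth of order $m$, there is a continuous $g$ with*
$$[g]_m\le\Lambda M,\qquad\sup_X|f-g|\le A\varepsilon.$$

For $m=2$, Definition 2.1 is condition (1). By rescaling $f$ and its argument one may always take $M=\varepsilon=1$.

**Example 2.1.** *If $g$ has an $M$-Lipschitz derivative and $|f-g|\le\varepsilon/4$, then $f$ satisfies (1). Theorem 2.1 below is a converse.*

**Example 2.2.** *If $|\Delta_2f(x;h)|\le\|h\|^\alpha$ with $0<\alpha<2$, then (1) holds for every $t>0$ with $\varepsilon=t^\alpha$ and $M=t^{\alpha-2}$. The case $\alpha=1$ is the Zygmund class.*

We first pass from three collinear points to arbitrary convex combinations. The argument combines sample means, as in Maurey's empirical method, with a rescaling of the kind used by Kalton for quasi-linear functionals ([14], [3]). Part (iii) is a form of the known estimate for approximately convex functions ([5], [9]).

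**Lemma 2.1.** *Let the norm of $X$ be 2-uniformly smooth with constant $\kappa$, and put $l=\lceil\log_2(4\kappa)\rceil$. Let $f$ satisfy (1) and be bounded near some point. Then $f$ is bounded on bounded sets. Moreover, for $x\in X$ and a random vector $S$ of mean zero, the number $a(S)=\mathbb Ef(x+S)-f(x)$ satisfies:*

*(i) $|a(S)|\le(l+1)\varepsilon+\kappa M\,\mathbb E\|S\|^2$;*

*(ii) $|a(S)|\le(3+\frac k2)\varepsilon+(1+2^{-k})\frac M2\mathbb E\|S\|^2$ for $k=0,1,\dots$, if $X$ is a Hilbert space;*

*(iii) $|a(S)|\le(\frac32+\frac12\log_2n)\varepsilon+\frac M2\mathbb E|S|^2$, if $X=\mathbb R^n$.*

*Proof.* Suppose that $f$ is bounded near $x_0$, and let $b(R)=\sup_{\|h\|\le R}|f(x_0+h)|$. By (1),
$$b(2R)\le2b(R)+|f(x_0)|+\varepsilon+MR^2.$$
Hence $|f(y)|=O(1+\|y\|^2)$.

i) Fix $x$ and $V\ge0$. Let $\alpha$ be the supremum of $|a(S)|$ over all $S$ of mean zero with $\mathbb E\|S\|^2\le V$. The growth estimate shows that $\alpha<\infty$.

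For such an $S$, let $S_k$ be the mean of $2^k$ independent copies. By (3), $\mathbb E\|S_k\|^2\le\kappa2^{-k}V$. If $T,T'$ are independent copies of $S_k$, then $(T+T')/2$ has the law of $S_{k+1}$. Also, again by (3), $\mathbb E\|(T-T')/2\|^2\le\kappa2^{-k-1}V$. Apply (1) to $x+T$, $x+T'$ and their midpoint, and take expectations:
$$|a(S_k)-a(S_{k+1})|\le\tfrac12\left(\varepsilon+\kappa M2^{-k-1}V\right).$$
Summation gives
$$|a(S)-a(S_k)|\le\tfrac k2\varepsilon+\tfrac12(1-2^{-k})\kappa MV. \tag{4}$$

Next apply (1) to $x$, $x+S_l$ and $x+2S_l$:
$$|a(2S_l)-2a(S_l)|\le\varepsilon+\kappa M2^{-l}V.$$
By the choice of $l$ we have $\mathbb E\|2S_l\|^2\le V$, so $|a(2S_l)|\le\alpha$. Together with (4) for $k=l$, this yields
$$|a(S)|\le\tfrac12\left(\alpha+(l+1)\varepsilon+\kappa MV\right).$$
Taking the supremum over $S$ proves (i).

ii) Here $\kappa=1$ and $l=2$. Take $V=\mathbb E\|S\|^2$. By (i), $|a(S_k)|\le3\varepsilon+2^{-k}MV$. It remains to add (4).

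iii) Let $F=\pm f+\frac M2|\cdot|^2$ and $k=\lceil\log_2(n+1)\rceil\le1+\log_2n$. It suffices to prove
$$F(x)\le\mathbb EF(x+S)+(1+k/2)\varepsilon.$$
Among the laws of mean zero on a given finite set, the right side is minimized by one with at most $n+1$ atoms. So fix $x_0,\dots,x_n$, and for probability vectors $t$ put
$$D(t)=F\Big(\sum t_ix_i\Big)-\sum t_iF(x_i).$$
The function $D$ is bounded and vanishes at the vertices of the simplex. By (1),
$$D\left(\tfrac{t'+t''}2\right)\le\tfrac12\left(D(t')+D(t'')+\varepsilon\right).$$
Hence $D(t')\le k\varepsilon/2$ whenever the entries of $t'$ are multiples of $2^{-k}$.

For any $t$ we have $\sum\lfloor2^{k+1}t_i\rfloor\ge2^{k+1}-(n+1)\ge2^k$. So there is such a probability vector $t'$ with $t'\le2t$ coordinatewise. Taking $t''=2t-t'$, we obtain
$$\sup D\le\tfrac12\left(k\varepsilon/2+\sup D+\varepsilon\right),$$
which is the required bound. □

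**Lemma 2.2.** *Let the norm of $X$ be 2-uniformly smooth with constant $\kappa$. Suppose that*
$$|\mathbb Ef(x+S)-f(x)|\le D+\tfrac{M'}2\mathbb E\|S\|^2$$
*for all $x$ and all $S$ of mean zero. Then there is $g$ with $|f-g|\le D$ and $[g]_2\le\kappa M'$.*

*Proof.* Taking the infimum and the supremum over finite sequences of martingale differences, define
$$u(x)=\inf\ \mathbb E\Big[f\Big(x+\sum d_i\Big)+\frac{\kappa M'}2\sum\|d_i\|^2\Big],$$
$$v(x)=\sup\ \mathbb E\Big[f\Big(x+\sum d_i\Big)-\frac{\kappa M'}2\sum\|d_i\|^2\Big].$$
The zero sequence gives $u\le f\le v$. The hypothesis and (3) give $u\ge f-D$ and $v\le f+D$.

Start from $x$ with a step $\pm h$, each sign having probability $1/2$, and continue with a nearly optimal sequence for the point reached. This shows that
$$u(x)\le\tfrac12\left(u(x+h)+u(x-h)+\kappa M'\|h\|^2\right).$$
In the same way $\Delta_2v(x;h)\le\kappa M'\|h\|^2$. Now apply Lemma 1.2. □

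**Theorem 2.1.** *Let $H$ be a Hilbert space. Assume that $f:H\to\mathbb R$ satisfies (1) and is bounded near some point. For every integer $k\ge0$ there is a differentiable function $g$ such that*
$$\operatorname{Lip}(\nabla g)\le(1+2^{-k})M,\qquad\sup_H|f-g|\le\left(3+\tfrac k2\right)\varepsilon.$$
*If $H=\mathbb R^n$, there is also a differentiable $g$ with $\operatorname{Lip}(\nabla g)\le M$ and $\sup|f-g|\le(\frac32+\frac12\log_2n)\varepsilon$.*

*Proof.* Insert parts (ii) and (iii) of Lemma 2.1 into Lemma 2.2, with $\kappa=1$. Then apply Lemma 1.1. □

Both logarithmic losses are necessary, including the coefficient $1/2$.

**Theorem 2.2.** *Let $H$ be a Hilbert space of dimension $n\in\{1,2,\dots,\infty\}$, let $0\le\eta\le1$, and put $\nu=\min\{n,1/\eta\}$. Then*
$$\tfrac12\log_2\nu-2\le A_2(H,1+\eta)\le\tfrac12\log_2\nu+4.$$
*In particular, $A_2(H,1)=\infty$ in infinite dimensions.*

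*Proof.* The upper bound follows from Theorem 2.1. For the lower bound we regularize the entropy, the classical example in the theory of approximate convexity.

Let $k\ge1$ be an integer with $2k\le n$. For a probability vector $p\in\mathbb R^k$ put $\operatorname{Ent}(p)=-\sum p_i\log_2p_i$. We recall that
$$\operatorname{Ent}\left(\tfrac{p+q}2\right)\le\tfrac12\left(\operatorname{Ent}(p)+\operatorname{Ent}(q)\right)+1,\qquad\operatorname{Ent}(p)\ge-\log_2|p|^2.$$
On $\mathbb R^k$ define
$$\varphi(x)=\min_p\left\{\tfrac12\operatorname{Ent}(p)+|x-\sqrt k\,p|^2\right\},\qquad\psi(x)=\varphi(x)-\tfrac12|x|^2.$$
Averaging minimizers for $x+h$ and $x-h$ gives $\Delta_2\varphi(x;h)\ge-1$. Using a minimizer for $x$ at both points gives $\Delta_2\varphi(x;h)\le2|h|^2$. Thus
$$-1-|h|^2\le\Delta_2\psi(x;h)\le|h|^2.$$
Consequently the continuous function $f(x,y)=\psi(x)-\psi(y)$ satisfies (1) on $\mathbb R^{2k}$ with $M=\varepsilon=1$. We extend it to $H$ by orthogonal projection.

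Let $v_i=\sqrt k\,e_i$, and let $b$ be the mean of these $k$ points. Then $|b|=1$, $|v_i-b|^2=k-1$ and $\varphi(v_i)=0$. Writing $t=k|p|^2\ge1$, we have
$$\tfrac12\operatorname{Ent}(p)+|b-\sqrt k\,p|^2\ge\tfrac12\log_2k-\tfrac12\log_2t+t-1\ge\tfrac12\log_2k.$$
So $\varphi(b)\ge\frac12\log_2k$. The linear functional
$$\Phi(g)=\frac1k\sum_jg(b,v_j)-\frac1k\sum_ig(v_i,b)$$
therefore satisfies $\Phi(f)\ge\log_2k+k-1$.

Now let $g$ be continuous with $[g]_2\le1+\eta$. By (2), each of the two means in $\Phi(g)$ differs from $k^{-2}\sum_{i,j}g(v_i,v_j)$ by at most $(1+\eta)(k-1)/2$. Hence
$$2\sup|f-g|\ge\Phi(f)-\Phi(g)\ge\log_2k-\eta(k-1).$$
If $2\le\nu<\infty$, take $k=\lfloor\nu/2\rfloor\ge\nu/4$. If $\nu=\infty$, let $k\to\infty$. For $\nu<2$ there is nothing to prove. □

**Theorem 2.3.** *A Banach space $X$ satisfies $A_2(X,\Lambda)<\infty$ for some $\Lambda$ if and only if it has an equivalent 2-uniformly smooth norm.*

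*Proof.* i) Sufficiency. The property is unchanged by passing to an equivalent norm. For a 2-uniformly smooth norm, Lemmas 2.1(i) and 2.2 give $A_2(X,2\kappa^2)\le1+\lceil\log_2(4\kappa)\rceil$.

ii) Necessity. The function $\|\cdot\|$ satisfies (1) with $M=\varepsilon=1$. So there are $A\ge1$ and $g$ such that
$$\big|g(x)-\|x\|\big|\le A\quad(x\in X),\qquad[g]_2\le\Lambda. \tag{5}$$
We construct a norm from (5), in the manner of [10]. We may assume that $g$ is even. Let $c$ be its largest convex minorant. Then $c$ is even and $|c(x)-\|x\||\le A$, so $c$ is 1-Lipschitz. The translation argument of Lemma 1.2 gives $[c]_2\le\Lambda$.

The set $\{c\le3A\}$ lies between the balls of radii $2A$ and $4A$. It is thus the unit ball of an equivalent norm $\|\cdot\|_0$. By convexity and $c(0)\le A$, we have $c(y)\ge3A+2A(\|y\|_0-1)$ whenever $\|y\|_0\ge1$.

Let $\|x\|_0=1$ and $\ell=c'(x)$. Then $c(x)=3A$, $\|\ell\|\le1$ and $\ell(x)\ge c(x)-c(0)\ge2A$. By (2) and the preceding inequality,
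$$\|x+z\|_0\le1+\Lambda\|z\|^2\qquad(z\in\ker\ell).$$
Any $h$ with $\|h\|\le1$ can be written as $tx+z$, with $z\in\ker\ell$, $|t|\le1/2$ and $\|z\|\le3\|h\|$. Therefore
$$\|x\pm h\|_0=(1\pm t)\Big\|x\pm\frac z{1\pm t}\Big\|_0\le1\pm t+18\Lambda\|h\|^2.$$
Adding the two inequalities shows that $\|\cdot\|_0$ is 2-uniformly smooth. □

**Corollary 2.1.** *(Taylor's formula) Under the hypotheses of Theorem 2.1 there is a $2M$-Lipschitz gradient field $G:H\to H$ such that*
$$|f(y)-f(x)-\langle G(x),y-x\rangle|\le M\|y-x\|^2+6\varepsilon\qquad(x,y\in H).$$
*If $x_0$ minimizes $f$ on the closed ball of radius $\sqrt{6\varepsilon/M}$ about $x_0$, then $\|G(x_0)\|\le2\sqrt{6M\varepsilon}$.*

*Proof.* Take $G=\nabla g$ with $k=0$, and use (2). For the last assertion, move from $x_0$ to the boundary of the ball in the direction $-G(x_0)$. □

A condition on values alone thus produces a two-sided analogue of the inexact first order models of [6].

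**Corollary 2.2.** *Let $f$ be a bounded function on a Hilbert space. For $t>0$ put*
$$\omega_2(f,t)=\sup_{x,\ \|h\|\le t}|\Delta_2f(x;h)|,\qquad K(f,t^2)=\inf_g\left\{\sup|f-g|+t^2\operatorname{Lip}(\nabla g)\right\}.$$
*Then $\frac14\omega_2(f,t)\le K(f,t^2)\le10\,\omega_2(f,t)$.*

*Proof.* The first inequality follows by writing $f=(f-g)+g$. For the second, the standard estimate $\omega_2(f,jt)\le j^2\omega_2(f,t)$ for integers $j\ge1$ shows that (1) holds with $\varepsilon=2\omega$ and $M=2\omega/t^2$, for any $\omega>\omega_2(f,t)$. Apply Theorem 2.1 with $k=0$. □

**Remark 2.1.** It follows that, for $0<\theta<1$, the real interpolation space $(C_b(H),C_b^{1,1}(H))_{\theta,\infty}$ consists of the bounded continuous $f$ with $\omega_2(f,t)=O(t^{2\theta})$. For $\theta=1/2$ it is the Zygmund class, in every Hilbert space.

There is also a local statement. Its proof combines the bound of [3] for Euclidean balls with Ilmanen's lemma. This is a second route to an estimate independent of the dimension, although it does not give the constants above.

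**Theorem 2.4.** *Let $\Omega_0\subset\mathbb R^n$ be nonempty and convex, and let $\Omega$ be the union of the closed balls of radius $\sqrt{\varepsilon/M}$ with centres in $\Omega_0$. Assume that $f$ is continuous on $\Omega$ and satisfies (1) whenever $x\pm h\in\Omega$. Then there is a differentiable $g$ on $\mathbb R^n$ with $\operatorname{Lip}(\nabla g)\le CM$ and $|f-g|\le C\varepsilon$ on $\Omega$, where $C$ is an absolute constant.*

*Proof.* Let $M=\varepsilon=1$. By [3], the distance of a continuous function on a Euclidean ball from the affine functions is at most an absolute constant times the supremum of its second differences. So for $x\in\Omega_0$ there is an affine $a_x$ with $|f-a_x|\le C$ on the unit ball about $x$.

If $|x-y|\le1$, the two balls share a ball of radius $1/2$. Hence $|a_x(z)-a_y(z)|\le C(1+|z-x|)$ for all $z$. For arbitrary $x,y\in\Omega_0$, subdivision of the segment $[x,y]$ gives
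$$|a_x(z)-a_y(z)|\le q_x(z)+q_y(z),\qquad q_x(z)=C_1(1+|z-x|^2),$$
with $C_1$ absolute. The functions $u=\sup_x(a_x-q_x)$ and $v=\inf_x(a_x+q_x)$ then satisfy the hypotheses of Lemma 1.2 with constant $2C_1$. On $\Omega$ we have $f-C\le u\le v\le f+C$. Lemmas 1.2 and 1.1 complete the proof. □

The next result shows that mollifiers cannot prove Theorem 2.1. Let $\|f\|_*$ be the least $c$ such that $|\Delta_2f(x;h)|\le c(1+|h|^2)$ for all $x,h$.

**Theorem 2.5.** *Let $T$ be a linear map from $\{f\in C(\mathbb R^n):\|f\|_*<\infty\}$ into $C(\mathbb R^n)$, and let $\Lambda\ge1$. If $[Tf]_2\le\Lambda\|f\|_*$ and $\sup|f-Tf|\le A\|f\|_*$ for all $f$, then $A\ge n/(8\pi^2\Lambda)$.*

*Proof.* Put $\lambda=2\pi\sqrt\Lambda$, $c_i(x)=\cos\lambda x_i$ and $s_i(x)=\sin\lambda x_i$. The functions $Tc_i$ and $Ts_i$ are bounded and have $[\,\cdot\,]_2\le4\Lambda$.

For $h=(\pi/\lambda)e_i$ we have $\Delta_2c_i(\cdot;h)=-4c_i$. Hence the mean of $c_i\,Tc_i$ over $[-R,R]^n$ differs by $o(1)$, as $R\to\infty$, from the mean of $-\frac14c_i\,\Delta_2Tc_i(\cdot;h)$. It is therefore at most $\Lambda\pi^2/\lambda^2+o(1)=1/4+o(1)$. The same holds for $s_i\,Ts_i$.

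The function $f_a(x)=n^{-1}\sum_i\cos\lambda(x_i-a_i)$ has $\|f_a\|_*\le\lambda^2/n$ and $f_a(a)=1$. By linearity,
$$1-A\lambda^2/n\le Tf_a(a)=\frac1n\sum_i(c_i\,Tc_i+s_i\,Ts_i)(a).$$
Averaging over $a$ in large cubes gives $A\lambda^2/n\ge1/2$. □

## 3 Differences of higher order

In this section we show that the advantage of nonlinear methods disappears at the third order. From that order on, mollification gives the best possible dependence on the dimension.

**Theorem 3.1.** *Let $m\ge3$ and $\Lambda>1$. There are positive constants $c,C,n_0$, depending only on $m$ and $\Lambda$, such that*
$$c\,n^{m/2}\le A_m(\mathbb R^n,\Lambda)\le C\,n^{m/2}\qquad(n\ge n_0).$$
*The upper bound is achieved by a convolution operator.*

*Proof.* We denote by $Z$ a standard Gaussian vector in $\mathbb R^n$.

i) Upper bound. Let $M=\varepsilon=1$. The difference inequality gives $|f(x)|=O(1+|x|^m)$, so $u_\rho(x)=\mathbb Ef(x+\rho Z)$ is smooth. Let $\rho\ge1$.

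On any line, Steklov means decompose $f$ as $\phi_0+\phi_1$, with $|\phi_0|\le C_m\rho^m$ and $|\phi_1^{(m)}|\le C_m$ (see [8, Chapter 6, §2]). Convolving first in the direction of a unit vector $e$, we obtain $|\partial_e^{m+1}u_\rho|\le C_m/\rho$. Moreover $|\delta_mu_\rho(x;te)|\le t^m+1$ for $t>0$. The mean value theorem for differences then gives
$$|\partial_e^mu_\rho(x)|\le1+t^{-m}+C_mt/\rho.$$
With $t=\sqrt\rho$ we get $[u_\rho]_m\le1+C_m/\sqrt\rho$.

For an integer $R\ge2$, let $t_0,\dots,t_{m-1}$ be the nodes $1,R,2R,\dots,(m-1)R$. Choose the Lagrange weights $c_j$ so that $\sum c_jP(t_j)=P(0)$ whenever $\deg P<m$. As $R\to\infty$, $c_0\to1$ and the other weights tend to zero. We can thus fix $R$ and $\rho$, independently of $n$, so that $g=\sum c_ju_{t_j\rho}$ satisfies $[g]_m\le\Lambda$.

The polynomial $\sum c_jz^{t_j}-1$ is divisible by $(z-1)^m$. Hence $\sum c_jf(x+t_jh)-f(x)$ is a fixed linear combination of $m$-th differences with step $h$. It follows that
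$$|g-f|\le C\,\mathbb E(1+\rho^m|Z|^m)\le Cn^{m/2}.$$

ii) Lower bound. In this part $C$ depends only on $m$. Fix $\theta\in(0,1)$, to be chosen in terms of $m$ and $\Lambda$, and let $n$ be large in terms of $m$ and $\theta$. Apply Lemma 1.3 with $N=\lfloor\theta^2n^{m-1}\rfloor$, so that $L=O(\sqrt{\log n})$.

Put $\xi_j=\sigma_j/\sqrt n$, and let $\psi$ be the translate of the cosine with $\psi^{(m)}=\cos$. For signs $\zeta_j=\pm1$ define
$$F(x)=\sum_{j=1}^N\zeta_j\psi(\langle\xi_j,x\rangle),\qquad f=\chi F.$$
Here $\chi(x)=\chi_0(|x|^2/n)$, where $\chi_0$ is a fixed smooth function with values in $[0,1]$, equal to 1 on $[0,4]$ and to 0 on $[9,\infty)$. For unit $e$ and $k\le m$ we have $|\partial_e^k\chi|\le Cn^{-k/2}$.

*Step 1: choice of the signs.* Let $\beta(t)=\max\{-L,\min\{t,L\}\}$. Comparison with an integral gives
$$\sum_{s\ge1}\min\{b,a/\sqrt s\}^q\le3a^2b^{q-2}\qquad(a,b>0,\ q\ge3). \tag{6}$$
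By (6) and Lemma 1.3(ii), for $3\le q\le4m$ and $|v|\le6$,
$$\sum_j|\beta(\langle\sigma_j,v\rangle)|^q\le C\left(nL^{q-2}|v|^2+N|v|^q\right)\le CN|v|^2. \tag{7}$$

Choose the $\zeta_j$ independently and uniformly. For $0\le k\le m$, $|y|\le3$ and $|e|\le1$, consider
$$Y_k(y,e)=\sum_j\zeta_j\,\psi^{(k)}(\langle\sigma_j,y\rangle)\,\beta(\langle\sigma_j,e\rangle)^k.$$
For real $a,a',b,b'$ we have
$$|\psi^{(k)}(a)\beta(b)^k-\psi^{(k)}(a')\beta(b')^k|\le C\big(1+|\beta(b)|+|\beta(b')|\big)^m\big(|\beta(a-a')|+|\beta(b-b')|\big).$$
By the Cauchy–Schwarz inequality and (7), the squares of the coefficients of the $\zeta_j$ in $Y_k(y,e)-Y_k(y',e')$ have sum at most $CN(|y-y'|+|e-e'|)$.

So $Y_k$ has subgaussian increments for a metric in which the index set has diameter at most $C\sqrt N$ and is covered by $(1+C/t^2)^{2n}$ balls of radius $t\sqrt N$. Also $\mathbb E|Y_k(0,0)|\le\sqrt N$. Dudley's entropy inequality [19, §8.1] gives $\mathbb E\sup|Y_k|\le C\sqrt{Nn}$.

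Let $\mathrm{He}_{m-1}$ be the monic Hermite polynomial of degree $m-1$, and put
$$\Psi(z)=\sum_j\zeta_j\,\mathrm{He}_{m-1}(\langle\xi_j,z\rangle)\,\xi_j.$$
The average of $\mathbb E|\Psi(Z)|^2$ over the signs is $(m-1)!\,N$. By Markov's inequality we can fix the signs so that
$$\sup|Y_k|\le C\theta n^{m/2}\quad(0\le k\le m),\qquad\mathbb E|\Psi(Z)|^2\le CN. \tag{8}$$

*Step 2: the differences of $f$.* Fix a unit vector $e$, and let $J=\{j:|\langle\sigma_j,e\rangle|>L\}$. Write $F=F_e+R_e$, where $F_e$ contains the terms with $j\in J$. By Lemma 1.3, $J$ has at most $n$ elements, and the $s$-th largest of the numbers $|\langle\xi_j,e\rangle|$, $j\in J$, is at most $\sqrt{8/s}$.

The quantity $n^{k/2}\partial_e^kR_e(x)$ differs from $Y_k(x/\sqrt n,e)$ by at most $nL^k=o(n^{m/2})$. Hence (8) gives
$$|\partial_e^kR_e(x)|\le C\theta n^{(m-k)/2}\qquad(|x|\le3\sqrt n,\ 0\le k\le m). \tag{9}$$
By the Leibniz rule, $|\partial_e^m(\chi R_e)|\le C\theta$ on all of $\mathbb R^n$.

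For the other part, $|\partial_e^kF_e|\le C\sum_{s\le n}s^{-k/2}$ everywhere. Since $m\ge3$, this is at most $\theta n^{(m-k)/2}$ for $k<m$, and at most $C$ for $k=m$. In particular
$$|\partial_e^mf|\le C\quad\text{on }\mathbb R^n. \tag{10}$$
Furthermore, for $r>0$, (6) gives
$$|\delta_mF_e(x;re)|\le\sum_{s\ge1}\min\{2,r\sqrt{8/s}\}^m\le Cr^2.$$
The discrete Leibniz rule
$$\delta_m(\chi F_e)(x;h)=\sum_{k=0}^m\binom mk\delta_kF_e(x;h)\,\delta_{m-k}\chi(x+kh;h)$$
now yields $|\delta_m(\chi F_e)(x;re)|\le C(r^2+\theta r^m)$. Finally, $r^2\le\theta r^m+\theta^{-2/(m-2)}$. Thus $f$ is $(M,\varepsilon)$-smooth of order $m$ with
$$M=C\theta,\qquad\varepsilon=C\theta^{-2/(m-2)}.$$

*Step 3: the distance from smooth functions.* Let $g$ be continuous with $[g]_m\le\Lambda M$, and suppose that $b=f-g$ is bounded. Since $f$ is uniformly continuous, we may assume that $g$ is smooth: mollification does not increase $[g]_m$, and increases $\sup|b|$ by as little as we wish.

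For $e=\xi_j$, Lemma 1.3(i) gives $J=\{j\}$. By (9),
$$\big|\partial_{\xi_j}^mf(x)-\zeta_j\cos\langle\xi_j,x\rangle\big|\le C\theta\qquad(|x|<2\sqrt n).$$
We have $\mathbb P(|Z|\ge2\sqrt n)\to0$ and $\mathbb E\cos\langle\xi_j,Z\rangle=\exp(-1/2)>0.6$. Fix $\theta$ small enough in terms of $m$ and $\Lambda$. Using (10), we obtain for large $n$
$$\zeta_j\,\mathbb E\,\partial_{\xi_j}^mb(Z)\ge\tfrac12\quad\text{for all }j,\qquad[b]_m\le C.$$
Gaussian integration by parts and (8) give
$$\frac N2\le\sum_j\zeta_j\,\mathbb E\,\partial_{\xi_j}^mb(Z)=\mathbb E\langle\nabla b(Z),\Psi(Z)\rangle\le C\sqrt N\,\sup|\nabla b|.$$
On the other hand, the Landau–Kolmogorov inequality on lines gives
$$\sup|\nabla b|\le C(\sup|b|)^{1-1/m}[b]_m^{1/m}.$$
Therefore $\sup|b|\ge N^{m/(2(m-1))}/C$. Since $\theta$ and $\varepsilon$ do not depend on $n$, this is at least $c\,n^{m/2}\varepsilon$. □

**Remark 3.1.** Part i) also applies to $m=2$. It shows that the order $n$ in Theorem 2.5 is attained for each fixed $\Lambda>1$.

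**Corollary 3.1.** *Let $m\ge3$. A Banach space $X$ satisfies $A_m(X,\Lambda)<\infty$ for some $\Lambda$ if and only if it has finite dimension.*

*Proof.* Sufficiency follows from part i) above, which holds for every $n$, and from the equivalence of norms.

Conversely, let $A_m(X,\Lambda)<\infty$. The $m$-th differences of the norm are at most $2^{m-1}\|h\|$. So some continuous $g$ with $[g]_m<\infty$ is at bounded distance from $\|\cdot\|$. Its oscillation on unit segments is uniformly bounded, and the Landau–Kolmogorov inequality on an interval gives $[g]_2<\infty$. This is condition (5). Hence $X$ has an equivalent 2-uniformly smooth norm, and by (3) it has type 2.

Suppose that $\dim X=\infty$. By Dvoretzky's theorem and Maurey's extension theorem (see [1]), such a space contains uniformly complemented Euclidean subspaces of all dimensions. That is, there are linear maps $I:\mathbb R^n\to X$ and $P:X\to\mathbb R^n$ with $PI=\mathrm{id}$, $\|P\|\le1$ and $\|I\|\le C$, where $C>1$ does not depend on $n$. Composing functions with $P$ and their approximations with $I$ gives $A_m(\mathbb R^n,C^m\Lambda)\le A_m(X,\Lambda)$ for all $n$. This contradicts Theorem 3.1. □

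## 4 Whitney constants of the $\ell_p^n$ balls

We now take $M=0$ and work on a conv. body $\Omega\subset\mathbb R^n$, so that the approximating functions are polynomials.

**Definition 4.1.** *The Whitney constant $w_m(\Omega)$ is the least $w$ such that every continuous $f$ on $\Omega$ satisfies*
$$\inf_{\deg P<m}\ \sup_\Omega|f-P|\le w\sup_{x,\ x+mh\in\Omega}|\delta_mf(x;h)|.$$

Brudnyi and Kalton [3] established their conjecture $w_m(B_p^n)\asymp\log n$ for $p=1$, and for $m=3$ with $2\le p<\infty$. They cautioned that it might fail for $m\ge4$. They also proved
$$w_m(B_p^n)\le C_{m,p}\,n^{(m-3)/2}\log(n+1)\qquad(m\ge3,\ 2\le p<\infty). \tag{11}$$
As in Section 3, our lower bounds come from sums of functions of one linear form, only a few of which matter on any given segment.

**Lemma 4.1.** *Let $N>\binom{n+m-1}{m-1}$ and $0<\tau\le1/2$. Suppose that points $x_1,\dots,x_N\in\Omega$ and linear forms $\ell_1,\dots,\ell_N$ satisfy:*

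*(i) $\ell_j(x_j)=1$, and $|\ell_j(x_i)|\le\tau$ for $i\ne j$;*

*(ii) for each $x\in\Omega$, at most $s$ indices have $|\ell_j(x)|>\tau$.*

*Then $w_m(\Omega)\ge(4^ms\,\tau^{m-1})^{-1}$.*

*Proof.* The number $N$ exceeds the dimension of the space of polynomials of degree less than $m$. So there are $c_j$, not all zero, such that $\sum c_jP(x_j)=0$ for every such polynomial $P$.

Let $\chi:\mathbb R\to[0,1]$ be continuous, equal to 0 on $[-\tau,\tau]$ and to 1 outside $(-2\tau,2\tau)$. Put
$$\phi(t)=t^{m-1}\chi(t),\qquad f(x)=\sum_j\operatorname{sgn}(c_j)\,\phi(\ell_j(x)).$$
By (i), $f(x_j)=\operatorname{sgn}(c_j)$. Hence $\sum c_j(f-P)(x_j)=\sum|c_j|$, and $\sup_\Omega|f-P|\ge1$ whenever $\deg P<m$.

Let $x,x+mh\in\Omega$. If $|\ell_j|\le\tau$ at both points, the $j$-th term of $f$ vanishes on the segment joining them. By (ii), at most $2s$ terms remain. The function $\phi$ differs from the polynomial $t^{m-1}$ by at most $(2\tau)^{m-1}$. So each remaining term has $m$-th difference at most $2^m(2\tau)^{m-1}$ in absolute value. Thus $|\delta_mf(x;h)|\le4^ms\,\tau^{m-1}$. □

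**Theorem 4.1.** *Let $m\ge3$. For $n$ large in terms of $m$ and $p$, and a constant $c=c(m,p)>0$, we have:*

*(i) $w_m(B_p^n)\ge c\,(n/\log n)^{(m-3)/2}$, if $2\le p\le\infty$;*

*(ii) $w_m(B_p^n)\ge c\,n^{(p-1)(m-1-p)/(4p^2)}$, if $1<p<2$.*

*Proof.* i) Whitney constants are invariant under dilations, so we may use $\Omega=n^{1/p-1/2}B_p^n$. This body lies in the Euclidean unit ball and contains $\{-n^{-1/2},n^{-1/2}\}^n$. Apply Lemma 1.3 with $N=\binom{n+m-1}{m-1}+1$, and take
$$x_j=\sigma_j/\sqrt n,\qquad\ell_j=\langle x_j,\cdot\rangle,\qquad\tau=L/\sqrt n,\qquad s=8/\tau^2.$$
Lemma 4.1 gives $w_m(\Omega)\ge\tau^{3-m}/(8\cdot4^m)$, and $L=O(\sqrt{\log n})$.

ii) We use graphs of polynomials over a finite field, as in [7]. Let $q=p/(p-1)$, and let $Q$ be a prime with $\sqrt n/2\le Q\le\sqrt n$. Identify $Q^2$ of the coordinates with $\mathbb F_Q^2$.

Let $\Gamma_1,\dots,\Gamma_N$ be the graphs of the polynomials of degree at most $2m$. For large $n$ we have $N=Q^{2m+1}>\binom{n+m-1}{m-1}$. Each graph has $Q$ points, and two distinct graphs share at most $2m$ points. Put
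$$x_j=Q^{-1/p}\mathbf 1_{\Gamma_j},\qquad\ell_j=Q^{-1/q}\langle\mathbf 1_{\Gamma_j},\cdot\rangle,\qquad s=\lfloor Q^{1/(2q)}\rfloor,\qquad\tau=(m+1)s^{-1/p}.$$
Then $x_j\in B_p^n$. For large $n$ we have $2m/Q\le\tau\le1/2$, which gives condition (i) of Lemma 4.1.

Let $I$ be a set of $s$ indices. The vector $\sum_{j\in I}\mathbf 1_{\Gamma_j}$ is the indicator of a set of at most $sQ$ points, plus a nonnegative vector of $\ell_1$ norm at most $2m\binom s2\le ms^2$. For $x\in B_p^n$, Hölder's inequality therefore gives
$$\sum_{j\in I}|\ell_j(x)|\le Q^{-1/q}\left((sQ)^{1/q}+ms^2\right)\le(m+1)s^{1/q}=s\tau.$$
So fewer than $s$ indices can have $|\ell_j(x)|>\tau$. Lemma 4.1 yields $w_m(B_p^n)\ge c\,s^{(m-1)/p-1}$, and $s$ has order $n^{1/(4q)}$. □

**Corollary 4.1.** *Let $m\ge3$ and $1\le p<\infty$. Except when $p=1$, or $m=3$ and $p\ge2$, the constants $w_m(B_p^n)$ grow at least like a positive power of $n$. For $2\le p<\infty$,*
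$$\lim_{n\to\infty}\frac{\log w_m(B_p^n)}{\log n}=\frac{m-3}2.$$

*Proof.* Outside the two exceptional cases, the exponents in Theorem 4.1 are positive. The limit follows from Theorem 4.1(i) and (11). □

**Remark 4.1.** For $m\ge4$ and $2\le p<\infty$, a power of $\log n$ separates Theorem 4.1(i) from (11). For $1<p<2$ we have not determined the optimal exponent.
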